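# FILL'S ALGORITHM FOR FRUSTRATED PERTURBATIONS OF A MEAN-FIELD GIBBS SAMPLER

Claude

*Autonomous unpublished manuscript*

AMS Subject classification: Primary 60J05, 65C05; Secondary 60E15, 65C40, 82B44.

Keywords: Fill's algorithm, perfect sampling, quasi-monotone kernel, Gibbs sampler, frustration, circular cone, isoperimetric inequality.

**Abstract**

Machida (2002) showed that, under regularity conditions, Fill's perfect sampling algorithm is correct for absolutely continuous kernels that are quasi-monotone, a notion in which the partial order is replaced by an arbitrary relation with a top state. We determine how far this hypothesis reaches for the alternating Gibbs sampler on $[-1,1]^n\times[-1,1]^n$ whose interaction is a mean-field ferromagnet plus a perturbation of arbitrary signs. The temperature is fixed, and the external fields are bounded in mean square. The largest operator norm up to which all perturbations are tolerated is of order $1/n$ for the coordinatewise order, and of order $1/\sqrt n$ when every relation is allowed. If the kernel may be altered at the top state alone, it is of order one, at the cost of at most one Markov chain step. This covers ferromagnetically biased bipartite spin glasses with small disorder on the Sherrington–Kirkpatrick scale. Our couplings come from Strassen's theorem, and we do not bound the cost of computing them.

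## 1 Introduction

### 1.1 The reach of the quasi-monotone case

Fill's algorithm [2] turns a stochastically monotone Markov chain into an exact sampler, and needs no bound on the mixing time. It was carried to general state spaces by Thönnes [16], by Møller and Schladitz [12], and by Fill, Machida, Murdoch, and Rosenthal [3]. Machida [11] treated kernels with densities, and observed that the partial order can then be dispensed with.

Let $K$ be a Markov kernel on $\mathcal X$ with density $k$ and stationary density $\pi$. Following Section 3.3 of [11], we call $K$ *quasi-monotone* if there are a measurable relation $\mathcal W\subseteq\mathcal X\times\mathcal X$ and states $\hat0,\hat1$ such that:

**(Q1)** $(z,\hat1)\in\mathcal W$ for all $z$.

**(Q2)** $k(z,\hat0)\ge k(z',\hat0)$ for all $(z,z')\in\mathcal W$.

**(Q3)** For $(z,z')\in\mathcal W$ there are probability measures $M_{z,z'}(w,\cdot)$ on $\{w':(w,w')\in\mathcal W\}$, jointly measurable in $(z,z',w)$, with $K(z',\cdot)=\int K(z,dw)M_{z,z'}(w,\cdot)$.

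**Algorithm 1.1.** Fix $t\ge1$. Put $Z_t=\hat0$, and draw $Z_{t-1},\dots,Z_0$ using the reversed density $\tilde k(w,z)=\pi(z)k(z,w)/\pi(w)$. Then put $Z'_0=\hat1$, and draw $Z'_s$ from $M_{Z_{s-1},Z'_{s-1}}(Z_s,\cdot)$ for $s=1,\dots,t$. Output $Z_0$ if $Z'_t=\hat0$, and otherwise begin again.

Suppose that $\pi$ is positive and is continuous at $\hat0$, that the functions $k(z,\cdot)$ are equicontinuous at $\hat0$, and that

$$M_{z,z'}(\hat0,\{\hat0\})=k(z',\hat0)/k(z,\hat0)\quad\text{whenever }k(z,\hat0)>0.\tag{1.1}$$

Machida showed that the output then has density $\pi$, and that an attempt succeeds with probability

$$s_t:=\inf_z k^t(z,\hat0)/\pi(\hat0),$$

the infimum being attained at $\hat1$. No rejection sampler with the same proposal does better.

Since $\mathcal W$ is arbitrary, it is not evident which kernels this result covers, or how to prove that a given kernel is not covered. We settle both questions, up to constant factors, for a standard family of Gibbs samplers.

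Let $Q=[-1,1]^n$, $\mathbf 1=(1,\dots,1)$, and $e=\mathbf 1/\sqrt n$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Fix $\beta,B>0$, and consider on $\mathcal X=Q\times Q$ the density

$$\pi(x,y)\propto\exp(y\cdot Jx+a\cdot x+b\cdot y),\qquad J=\beta ee^{\mathsf T}+E,\qquad |a|,|b|\le B\sqrt n.\tag{1.2}$$

Let $\mu_h$ denote the probability density on a cube $[-1,1]^d$ proportional to $\exp(h\cdot x)$, and also the corresponding law. One step of the alternating Gibbs sampler $K$ from $(x,y)$ has density

$$k_x(x',y'):=\mu_{Jx+b}(y')\,\mu_{J^{\mathsf T}y'+a}(x').$$

This kernel is stochastically monotone in the coordinatewise order exactly when $J$ has no negative entry. A perturbation of any norm larger than $\beta/n$ can destroy that property.

The formula for $k_x$ makes sense for $x$ outside $Q$. Let $K^*$ be the kernel that agrees with $K$ except at the single state $(\mathbf 1,\mathbf 1)$, where it uses the density $k_{2\cdot\mathbf 1}$. That state is a null set, so $\pi$ is also stationary for $K^*$.

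**Theorem 1.2.** *For all $\beta,B>0$ there is $c>0$ such that the following holds for every $n\ge4$ and every model (1.2). Take $\hat0=(-\mathbf 1,-\mathbf 1)$ and $\hat1=(\mathbf 1,\mathbf 1)$, and define $s_t$ from $K$.*

*(i) If $\|E\|\le c/\sqrt n$, then $K$ is quasi-monotone. For a suitable coupling, Algorithm 1.1 samples exactly from $\pi$ with success probability $s_t$.*

*(ii) If $\|E\|\le c$, then $K^*$ is quasi-monotone. For a suitable coupling and $t\ge2$, Algorithm 1.1 applied to $K^*$ samples exactly from $\pi$ with success probability at least $s_{t-1}$.*

Neither order of magnitude can be improved, whatever relation and coupling are used.

**Theorem 1.3.** *Let $\beta,B>0$, and let $n$ be sufficiently large in terms of $B$.*

*(i) There is a model (1.2) with $\|E\|\le3\beta/\sqrt n$ for which $K$ is not quasi-monotone for any choice of $\mathcal W$, $\hat0$, and $\hat1$.*

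*(ii) There is a model (1.2) with $\|E\|\le2\beta$ for which this remains true even if $k(\hat1,\cdot)$ may be replaced by an arbitrary probability density.*

Thus the hypothesis of [11] gains a factor of order $\sqrt n$ over the coordinatewise order, and no more. A further factor of order $\sqrt n$ is gained by starting the second chain outside the state space.

Exact sampling with interactions of both signs is usually based on bounding chains; see Häggström and Nelander [5], and Péron and Budzynski [13] for Ising spin glasses. Their running time is not in general tied to the convergence of the underlying chain, as $s_t$ is. Göbel, Liu, Manurangsi, and Pappik [4] obtain exact samples from finite chains with a known mixing bound. Koehler, Lee, and Risteski [8] sample approximately from Ising models whose interaction is close to low rank. We know of no earlier result giving a hidden order for a Gibbs sampler with disorder on the scale of Theorem 1.2(ii), or excluding all relations for a Gibbs sampler as in Theorem 1.3.

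Several ingredients are borrowed. Circular cones appear in the Perron–Frobenius theory of matrices with negative entries [15]. Bounding the derivative of the probability of an up-set by isoperimetry goes back to Margulis and Talagrand [14]. Starting an upper process above the original chain is familiar from dominated coupling [7]. Measurable couplings that preserve a closed relation are studied by Leskelä [10]. As in [11], we count Markov chain steps and obtain the coupling from an existence theorem.

In Section 2 we prove that $K$ preserves the order defined by a circular cone. Theorem 1.2 follows in Section 3.1. In Section 3.2 we analyze a sampler with five spins, which we use in Section 3.3 to prove Theorem 1.3.

### 1.2 A simple example

Take $a=b=0$ and $E=\sigma G/\sqrt n$, where $G$ has independent standard normal entries and $0<\sigma\le c/3$ is fixed. Each bond is negative with probability $\frac12-O(n^{-1/2})$, and the absolute values in a row of $J$ add up to order $\sqrt n$. Since $\|G\|\le3\sqrt n$ with probability tending to one, Theorem 1.2(ii) applies with such probability.

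The unaltered kernel cannot be used with the same $\hat0$ and $\hat1$. By (Q1) and (Q2), the function $x\mapsto\mu_{Jx}(-\mathbf 1)$ would be minimal at $\mathbf 1$. Differentiating gives $J^{\mathsf T}u\ge0$ entrywise, where $u$ is $\mathbf 1$ plus the mean of $\mu_{J\mathbf 1}$. The vector $u$ is determined by $Ge$. Given $Ge$, the entries of $\sqrt n\,J^{\mathsf T}u/|u|$ are jointly distributed as

$$\frac{Je\cdot u}{|u|}+\sigma(g_i-\bar g),\qquad i=1,\dots,n,$$

where the $g_i$ are independent standard normal variables with average $\bar g$. The first term is at most $\|J\|$, so some entry is negative with probability tending to one.

The hidden order comes from the fact that $J$ maps a wide circular cone around $e$ into a narrow one. What has to be proved is that resampling the spins does not undo this gain, even on events of exponentially small probability.

## 2 Circular cones and their properties

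### 2.1 Product measures on the cube

Put $\Lambda(\theta)=\log\int_{-1}^1\exp(\theta s)\,ds$ and $\rho_\theta(s)=\exp(\theta s-\Lambda(\theta))$. Then $\mu_h(x)=\prod_i\rho_{h_i}(x_i)$, with mean $m(h)=(\Lambda'(h_i))_i$, and

$$\tfrac12\exp(-2|\theta|)\le\rho_\theta\le\tfrac12\exp(2|\theta|).\tag{2.1}$$

Define

$$\tau_\theta(s):=\frac1{\rho_\theta(s)}\int_s^1\!\!\int_{-1}^s(r-r')\rho_\theta(r)\rho_\theta(r')\,dr'\,dr,$$

and write $\tau(x)=(\tau_{h_i}(x_i))_i$. The double integral equals $\int_s^1(r-\Lambda'(\theta))\rho_\theta(r)\,dr$. Integration by parts therefore gives, for $X\sim\mu_h$ and Lipschitz $u$,

$$\mathbb E\,[u(X)\,\mathbf 1\cdot(X-m(h))]=\mathbb E\,[\tau(X)\cdot\nabla u(X)].\tag{2.2}$$

Let $F_\theta$ be the distribution function of $\rho_\theta$. The double integral is at most $2F_\theta(s)(1-F_\theta(s))$, and $\min(F_\theta,1-F_\theta)\le2\rho_\theta$ because $\rho_\theta$ is monotone. This gives the upper bound in

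$$0\le\tau_\theta\le4,\qquad\tau_\theta(s)\ge L^{-3}(1-s^2)\quad\text{if }L^{-1}\le\rho_\theta\le L,\tag{2.3}$$

and the lower bounds are immediate from the definition.

Let $\Phi$ be the standard normal distribution function, and let $I=\Phi'\circ\Phi^{-1}$, with $I(0)=I(1)=0$. The function $I$ is concave, symmetric about $1/2$, and at most $1$. On $(0,1/2]$ it satisfies $I(p)\ge p/2$, and it lies between two constant multiples of $p\sqrt{\log(1/p)}$.

**Lemma 2.1.** *There is an absolute constant $C_0\ge1$ such that, for every $h$, every Borel set $A\subseteq Q$, and every Lipschitz $u:Q\to[0,1]$,*

$$\Big|\int_A(x-m(h))\,\mu_h(dx)\Big|\le C_0\,I(\mu_h(A)),\tag{2.4}$$

$$I(\mathbb Eu)\le\mathbb E\,I(u)+C_0\,\mathbb E|\nabla u|,\tag{2.5}$$

*where expectations are taken under $\mu_h$.*

*Proof.* For (2.4), passing to the complement lets us assume $0<p:=\mu_h(A)\le1/2$. For a unit vector $w$ and $\lambda>0$, Jensen's inequality and Hoeffding's lemma give

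$$\exp\big(\lambda\,\mathbb E[w\cdot(X-m(h))\mid X\in A]\big)\le p^{-1}\exp(\lambda^2/2).$$

Optimizing in $\lambda$ bounds the left side of (2.4) by $p\sqrt{2\log(1/p)}$.

For (2.5) we use Bobkov's inequality [1]: under the standard Gaussian measure, $I(\mathbb Eu)\le\mathbb E\sqrt{I(u)^2+|\nabla u|^2}$ for Lipschitz $u$ with values in $[0,1]$. It suffices to show that $F_\theta^{-1}\circ\Phi$ is Lipschitz uniformly in $\theta$, that is, that $\rho_\theta(F_\theta^{-1}(t))$ is at least an absolute constant times $I(t)$.

By symmetry let $\theta\ge0$. Since $\rho_\theta'=\theta\rho_\theta$,

$$\rho_\theta(F_\theta^{-1}(t))=\rho_\theta(-1)+\theta t\ge\tfrac12\exp(-2\theta)+\theta t\ge\min\{\tfrac12\sqrt t,\ \tfrac14t\log(1/t)\}.$$

The last step follows by comparing $\theta$ with $\frac14\log(1/t)$. This gives the bound for $t\le1/2$. It extends to $t>1/2$ because the left side increases in $t$ and $I$ is symmetric. □

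### 2.2 The barycenter of an up-set

For $0<\delta<1$ define

$$\Gamma_\delta:=\{\xi\in\mathbb R^n:e\cdot\xi\ge\delta|\xi|\},$$

and write $x\le_\delta x'$ if $x'-x\in\Gamma_\delta$. This is a closed partial order. We call $A\subseteq Q$ a *$\delta$-up-set* if $(A+\Gamma_\delta)\cap Q=A$. We will repeatedly use the observation that

$$\xi\in[-2,2]^n\ \text{ and }\ \mathbf 1\cdot\xi\ge\lambda n\quad\Longrightarrow\quad\xi\in\Gamma_{\lambda/2}.\tag{2.6}$$

The next proposition is the main step toward Theorem 1.2. Its constants do not depend on $n$.

**Proposition 2.2.** *For every $H>0$ there are $\delta_0,\gamma\in(0,1/3]$ such that, whenever $n\ge4$ and $|h|\le H\sqrt n$, we have $\mathbf 1+m(h)\in\Gamma_\gamma$ and*

$$D_h(A):=\int_A(x-m(h))\,\mu_h(dx)\in\Gamma_\gamma\quad\text{for every Borel $\delta_0$-up-set }A.$$

*Proof.* Write $m=m(h)$ and $D=D_h(A)$. The set $V=\{i:|h_i|\le2H\}$ has at least $3n/4$ elements. With $L=2\exp(4H)$, (2.1) gives $L^{-1}\le\rho_{h_i}\le L$ for $i\in V$. Hence $1\pm m_i\ge2/L$ for $i\in V$, and

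$$\mathbf 1\cdot(\mathbf 1\pm m)\ge\frac{3n}{2L}.\tag{2.7}$$

We first fix the constants. Put $q=\exp(-2H)/(8L)$. For $0<\alpha\le1/(2L)$ put

$$\kappa=\frac{\alpha}{4L^3},\qquad\zeta_n=\exp(2n)\,(2L\alpha)^{3n/4}.$$

Since $\alpha^{3n/4-2}\le\alpha^{n/4}$ for $n\ge4$, we can choose $\alpha$, depending only on $H$, so that

$$\frac{13\sqrt n\,\zeta_n}{\alpha}\le\frac{\kappa}{8C_0}\,q^n\quad\text{for all }n\ge4.\tag{2.8}$$

Set $\delta_0=\kappa/4$ and $\gamma=\kappa/(4C_0^2)$. Both are at most $1/(8L)$. The claim about $\mathbf 1+m$ follows from (2.6) and (2.7).

The set $-(Q\setminus A)$ is also a $\delta_0$-up-set, and $D_{-h}(-(Q\setminus A))=D$. We may therefore assume $p:=\mu_h(A)\le1/2$.

*Case 1: every $x\in A$ satisfies $\mathbf 1\cdot(\mathbf 1-x)\le n/(2L)$.* By (2.7), $\mathbf 1\cdot(x-m)\ge n/L$ on $A$. Thus $x-m\in\Gamma_{1/(2L)}$ on $A$, and integration gives $D\in\Gamma_\gamma$.

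*Case 2: some $x\in A$ satisfies $\mathbf 1\cdot(\mathbf 1-x)>n/(2L)$.* By (2.6), every $x'\in[1-1/(4L),1]^n$ has $x'-x\in\Gamma_{1/(8L)}$, and so lies in $A$. Using (2.1) and $\sum_i|h_i|\le Hn$, we obtain $p\ge q^n$.

We now cut away the region where $\tau$ degenerates. Put

$$N(x)=\sum_{i\in V}(1-x_i^2),\qquad U=\{x\in Q:N(x)\le2\alpha n\},\qquad\chi=\min\Big\{1,\Big(\frac N{\alpha n}-1\Big)_+\Big\}.$$

Since $\int_{-1}^1\exp(-(1-s^2)/\alpha)\,ds\le2\alpha$, Markov's inequality gives

$$\mu_h(U)\le\exp(2n)\,\mathbb E\exp(-N/\alpha)\le\zeta_n.$$

Also $\chi=1$ off $U$, and $|\nabla\chi|\le(2/\alpha)1_U$ almost everywhere.

Let $g$ be the convolution of the indicator of the Lebesgue measurable set $A+\Gamma_{\delta_0}$ with a smooth nonnegative mollifier. Then $g$ is nondecreasing in every direction of $\Gamma_{\delta_0}$. Consequently the component of $\nabla g$ orthogonal to $e$ has length at most $\delta_0|\nabla g|$, and $e\cdot\nabla g\ge|\nabla g|/2$. Where $\chi>0$, (2.3) gives $e\cdot\tau\ge4\kappa\sqrt n$ and $|\tau|\le4\sqrt n$. At such points,

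$$\tau\cdot\nabla g\ge(2\kappa-4\delta_0)\sqrt n\,|\nabla g|=\kappa\sqrt n\,|\nabla g|.$$

For $u=\chi g$ it follows that

$$n^{-1/2}\,\tau\cdot\nabla u\ge\kappa\chi|\nabla g|-4|\nabla\chi|\ge\kappa|\nabla u|-5|\nabla\chi|.$$

By (2.2) and (2.5),

$$\mathbb E\,[u\;e\cdot(X-m)]\ge\frac\kappa{C_0}\big(I(\mathbb Eu)-\mathbb E\,I(u)\big)-\frac{10\zeta_n}\alpha.$$

Shrinking the mollifier and using bounded convergence, we get the same inequality for $u=\chi1_A$.

This function equals $1_A$ off $U$, so $\mathbb E\,I(u)\le\zeta_n$. Moreover $p/2\le\mathbb Eu\le p$ by (2.8), so $I(\mathbb Eu)\ge I(p)/2$. Replacing $u$ by $1_A$ on the left changes that side by at most $2\sqrt n\,\zeta_n$. Therefore

$$e\cdot D\ge\frac\kappa{2C_0}I(p)-\frac{13\sqrt n\,\zeta_n}\alpha\ge\frac\kappa{4C_0}I(p),$$

where the last step uses (2.8) and $q^n\le p\le2I(p)$. By (2.4) the right side is at least $\gamma|D|$. □

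### 2.3 Stochastic monotonicity

From now on $\delta_0$ and $\gamma$ are the constants of Proposition 2.2 for $H=4\beta+B$. For laws on $Q$ we write $\mu\preceq_\delta\mu'$ if $\mu(A)\le\mu'(A)$ for every Borel $\delta$-up-set $A$.

**Theorem 2.3.** *Let $n\ge4$, $0<\delta\le\delta_0$, and $\|E\|\le\beta\gamma\delta$. If $x,x'\in[-2,2]^n$ and $x\le_\delta x'$, then*

$$\mu_{Jx+b}\preceq_\delta\mu_{Jx'+b}\qquad\text{and}\qquad\mu_{Jx+b}(-\mathbf 1)\ge\mu_{Jx'+b}(-\mathbf 1).$$

*The same holds with $(J^{\mathsf T},a)$ in place of $(J,b)$.*

*Proof.* Put $\xi=x'-x$. For every $D\in\Gamma_\gamma$,

$$D\cdot J\xi\ge\beta(e\cdot D)(e\cdot\xi)-\|E\|\,|D|\,|\xi|\ge(\beta\gamma\delta-\|E\|)\,|D|\,|\xi|\ge0.\tag{2.9}$$

Let $h(s)=J(x+s\xi)+b$ for $0\le s\le1$. Since $\|J\|\le2\beta$, we have $|h(s)|\le H\sqrt n$. Differentiation gives

$$\frac d{ds}\mu_{h(s)}(A)=D_{h(s)}(A)\cdot J\xi,\qquad\frac d{ds}\log\mu_{h(s)}(-\mathbf 1)=-\big(\mathbf 1+m(h(s))\big)\cdot J\xi.$$

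Every $\delta$-up-set is a $\delta_0$-up-set, so both claims follow from Proposition 2.2 and (2.9). The argument for $(J^{\mathsf T},a)$ is identical. □

## 3 Fill's algorithm for frustrated kernels

### 3.1 Proof of Theorem 1.2

Take $c=\beta\gamma\delta_0$. For part (i) put $\delta=\delta_0/\sqrt n$ and $x^*=\mathbf 1$. For part (ii) put $\delta=\delta_0$ and $x^*=2\cdot\mathbf 1$. Theorem 2.3 applies in both cases.

In both cases we also have $x\le_\delta x^*$ for all $x\in Q$. In (i) this holds because nonnegative vectors lie in $\Gamma_{1/\sqrt n}$. In (ii) it holds because $[1,3]^n\subseteq\Gamma_{1/3}$.

Define $\iota(x,y)=x$ for $(x,y)\ne\hat1$, and $\iota(\hat1)=x^*$. The kernel under consideration has density $\bar k(z,\cdot)=k_{\iota(z)}$. Put

$$\mathcal W:=\{(z,z'):\iota(z)\le_\delta\iota(z')\}.$$

Then (Q1) holds by the choice of $x^*$, and (Q2) holds by Theorem 2.3.

For (Q3), let $x\le_\delta x'$ in $[-2,2]^n$. Applying Theorem 2.3 to each of the two updates shows that the first-component marginals of $k_x$ and $k_{x'}$ are ordered by $\preceq_\delta$. By Strassen's theorem [6, Theorem 1], laws that are stochastically ordered for a closed partial order on a Polish space have a coupling supported on that order. Hence $k_x$ and $k_{x'}$ have a coupling under which the first components are ordered by $\le_\delta$.

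The set of such couplings is nonempty and weakly compact, and its graph over $(x,x')$ is closed. It therefore has a Borel selection by the theorem of Kuratowski and Ryll-Nardzewski [9]. The selected couplings are supported on $\mathcal W$, since $\{\hat1\}$ is null. Disintegrating them, measurably in the parameters, gives kernels $M_{z,z'}(w,\cdot)$.

We make two changes on null sets of $w$. Wherever the support condition of (Q3) fails, we use the point mass at $\hat1$. At $w=\hat0$ we put mass $\bar k(z',\hat0)/\bar k(z,\hat0)$ on $\hat0$ and the rest on $\hat1$, as (Q2) permits. Now (Q3) and (1.1) hold.

Correctness follows as in [11], and we include the computation. Given $Z_0=z$, the path $(Z_1,\dots,Z_{t-1})$ has the law of the forward chain weighted by $\bar k(Z_{t-1},\hat0)/\bar k^t(z,\hat0)$. By (1.1), the conditional probability of acceptance is

$$\frac{\mathbb E\,\bar k(Z'_{t-1},\hat0)}{\bar k^t(z,\hat0)}=\frac{\bar k^t(\hat1,\hat0)}{\bar k^t(z,\hat0)},$$

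where $\mathbb E$ refers to the unweighted coupled chain started at $(z,\hat1)$. The proposal $Z_0$ has density $\pi(z)\bar k^t(z,\hat0)/\pi(\hat0)$. So the output has density $\pi$, and the success probability is $\bar k^t(\hat1,\hat0)/\pi(\hat0)$.

In (i) this equals $s_t$, because the acceptance probability is at most one for every $z$. In (ii) it equals

$$\frac1{\pi(\hat0)}\int k_{x^*}(z)\,k^{t-1}(z,\hat0)\,dz\ge s_{t-1}.\qquad\square$$

*Remark 3.1.* In part (ii), $-\mathbf 1$ is not a least element for $\le_\delta$ once $n>\delta^{-2}$. The construction thus uses the generality of the quasi-monotone case, which asks of $\hat0$ only the density inequality (Q2).

### 3.2 A sampler with five spins

Let $R$ be the $2\times3$ matrix with columns

$$r_1=(1,0),\qquad r_2=(1,9),\qquad r_3=(3,-3),$$

and define the odd map $\Psi(\omega)=\sum_i\operatorname{sgn}(r_i\cdot\omega)\,r_i$ on $\mathbb R^2$, with $\operatorname{sgn}0=0$. It takes finitely many values. It equals $(5,6)$ near $(1,0)$, and $\Psi(5,6)=(-1,12)$.

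For $\omega\ne0$ the first coordinate of $\Psi(\omega)$ is nonzero. This is clear if $r_3\cdot\omega\ne0$. Otherwise $\omega$ is a multiple of $(1,1)$, and the coordinate is $\pm2$.

Put $a^0=(0,\ell,\ell)$ and $S=\sum_i\Lambda''(a^0_i)\,r_ir_i^{\mathsf T}$. Since $\Lambda''(\theta)=\theta^{-2}-\sinh^{-2}\theta$, the matrix $S$ tends to $\operatorname{diag}(1/3,0)$ as $\ell\to\infty$. We fix $\ell$ so large that $\Lambda'''(\ell)\ne0$, the largest eigenvalue of $S$ is simple, and its unit eigenvector $v$ is close enough to $(1,0)$ that

$$v\cdot\Psi(\omega)\ne0\ \text{ for all }\omega\ne0,\qquad v\cdot\Psi(\Psi(v))<0.\tag{3.1}$$

Consider the alternating Gibbs sampler for $x\in[-1,1]^3$ and $y\in[-1,1]^2$, with interaction $\varepsilon R$, field $a^0$ on $x$, and no field on $y$. Its $x$-component is a reversible chain, whose kernel $P$ has density

$$p(x,x')=\int\mu_{\varepsilon Rx}(y)\,\mu_{a^0+\varepsilon R^{\mathsf T}y}(x')\,dy.$$

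For continuous $F$ define

$$T_\theta F=\theta^{-1}\log P\exp(\theta F)\quad(\theta\ne0),\qquad T_0F=PF.\tag{3.2}$$

For $y^0\in[-1,1]^2$, let $\mathcal C(\varepsilon,y^0)$ be the smallest convex cone that is invariant under every $T_\theta$ and contains the constants and the function $f(x)=-\log\mu_{\varepsilon Rx}(y^0)$.

**Proposition 3.2.** *There is $\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$ and every $y^0\in[-1,1]^2$, the uniform closure of $\mathcal C(\varepsilon,y^0)$ contains both $\varphi$ and $-\varphi$, where $\varphi$ is a nonconstant eigenfunction of $P$ with a positive eigenvalue.*

*Proof.* Write $m=m(a^0)$, and let $\pi_\varepsilon$ be the stationary density of $P$. Uniformly in all variables,

$$\mu_{a^0+\varepsilon R^{\mathsf T}y}(x')=\mu_{a^0}(x')\big[1+\varepsilon\,y\cdot R(x'-m)+O(\varepsilon^2)\big].$$

In particular $\pi_\varepsilon=\mu_{a^0}(1+O(\varepsilon))$. The difference $\mu_{\varepsilon Rx}-\mu_{\varepsilon R\bar x}$ is $O(\varepsilon)$, has integral zero, and has first moment $\frac\varepsilon3R(x-\bar x)+O(\varepsilon^2)$. Integrating the expansion against this difference, and then averaging $\bar x$ under $\pi_\varepsilon$, we obtain

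$$p(x,x')=\pi_\varepsilon(x')\Big[1+\frac{\varepsilon^2}3\,R(x-m)\cdot R(x'-m)+O(\varepsilon^3)\Big].\tag{3.3}$$

*Step 1: the leading eigenfunction.* Identify $L^2(\pi_\varepsilon)$ with $L^2(dx)$ through multiplication by $\sqrt{\pi_\varepsilon}$. By (3.3), the self-adjoint operator $F\mapsto3\varepsilon^{-2}(PF-\pi_\varepsilon(F))$ converges in norm to the operator on $L^2(\mu_{a^0})$ with kernel $R(x-m)\cdot R(x'-m)$. The limit has rank two, and sends $\omega\cdot R(x-m)$ to $(S\omega)\cdot R(x-m)$.

Hence, for small $\varepsilon$, the restriction of $P$ to mean-zero functions has a simple eigenvalue $\lambda>0$ that exceeds all the others in modulus. Its normalized eigenfunction $\varphi$, suitably signed, converges in $L^2$ to a positive multiple of $v\cdot R(x-m)$. For fixed $\varepsilon$ and continuous $F$,

$$\lambda^{-t}P^t\big(F-\pi_\varepsilon(F)\big)\longrightarrow\pi_\varepsilon(F\varphi)\,\varphi\qquad(t\to\infty).$$

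The convergence is uniform because $p$ is bounded. It therefore suffices to find two members $F$ of $\mathcal C(\varepsilon,y^0)$ for which $\pi_\varepsilon(F\varphi)$ has opposite signs.

Suppose this is impossible along a sequence $(\varepsilon_j,y^0_j)$ with $\varepsilon_j\to0$. We have

$$f(x)=\log4+\frac{\varepsilon^2}6|Rx|^2-\varepsilon\,y^0\cdot Rx+O(\varepsilon^4).$$

Passing to a subsequence, we may assume that $(f-\log4)/\max(\varepsilon_j^2,\varepsilon_j|y^0_j|)$ converges uniformly to $\alpha|Rx|^2+\eta\cdot Rx$, where $\alpha\ge0$ and $(\alpha,\eta)\ne(0,0)$.

Let $\mathcal L$ be the set of uniform limits of sequences $F_j\in\mathcal C(\varepsilon_j,y^0_j)$, and let

$$\Omega=\{\omega\in\mathbb R^2:\text{the function }x\mapsto\omega\cdot Rx\text{ lies in }\mathcal L\}.$$

Both are closed convex cones. We will show that $\Omega$ contains $v$ and $-v$. By the convergence of $\varphi$, this is the desired contradiction.

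*Step 2: $\Omega\ne\{0\}$.* For $F\in\mathcal L$, let $\mathbb E_\theta$ denote expectation under the law proportional to $\exp(\theta F)\mu_{a^0}$. Apply $3\varepsilon_j^{-2}T_\theta$ to a sequence converging to $F$, and subtract constants. By (3.3),

$$\omega_\theta:=\theta^{-1}R(\mathbb E_\theta X-m)\in\Omega\qquad(\theta\ne0).\tag{3.4}$$

Letting $\theta\to0$ shows that $\omega_0:=R\operatorname{Cov}(F(X),X)\in\Omega$, where $X\sim\mu_{a^0}$.

If $\alpha=0$, then $\eta$ is a nonzero member of $\Omega$. If $\alpha>0$, then $\mathcal L$ contains $F(x)=|Rx-\eta'|^2$ for some $\eta'$. Suppose that $\omega_\theta=0$ for every $\theta\neq0$ for this $F$. As $\theta\to-\infty$, the mean $\mathbb E_\theta RX$ tends to the point of $R[-1,1]^3$ nearest to $\eta'$. That point must be $Rm$, which is interior, and so $\eta'=Rm$. Independence of the coordinates then gives

$$\omega_0=\sum_i\Lambda'''(a^0_i)\,|r_i|^2r_i=\Lambda'''(\ell)\big(|r_2|^2r_2+|r_3|^2r_3\big)\ne0,$$

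which is absurd. Thus $\Omega\ne\{0\}$.

*Step 3: $\Omega$ contains $v$ and $-v$.* Let $\omega\in\Omega$, and take $F(x)=\omega\cdot Rx$ in (3.4). Then $\omega_0=S\omega$, and

$$\theta(\omega_\theta+\omega_{-\theta})=R\big[m(a^0+\theta R^{\mathsf T}\omega)-m(a^0-\theta R^{\mathsf T}\omega)\big]\longrightarrow2\Psi(\omega)\qquad(\theta\to+\infty).$$

So $\Omega$ is invariant under $S$ and $\Psi$. Iterating $S$ and normalizing shows that $(v\cdot\omega)v\in\Omega$ whenever $\omega\in\Omega$. By Step 2 and the first part of (3.1), $\Omega$ contains one of $\pm v$. Applying $\Psi$ twice and using the second part of (3.1), we find that it contains the other. □

### 3.3 Proof of Theorem 1.3

Let $n\ge\max(4,2\ell^2/B^2)$, and take $a=(a^0,0,\dots,0)$ and $b=0$. Let $J$ be block diagonal, with first block $\varepsilon R$ and a second block of size $(n-2)\times(n-3)$. The entries of the second block all equal $\beta/n$ in part (i), and all equal $0$ in part (ii).

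The Frobenius norm gives $\|E\|\le\beta\sqrt{5/n}+\varepsilon\|R\|$ in (i), and clearly $\|E\|\le\beta+\varepsilon\|R\|$ in (ii). Choose $\varepsilon\le\varepsilon_0$ small enough for the stated bounds. The kernel $K$ is the product of the sampler of Section 3.2 and a sampler for the remaining spins.

Suppose that (Q1)–(Q3) hold. Call a bounded measurable function $F$ *increasing* if $F(z)\le F(z')$ for all $(z,z')\in\mathcal W$. Increasing functions form a convex cone containing the constants, and by (Q1) they are all maximal at $\hat1$. By (Q3) the kernel preserves this cone. So do the operations (3.2) formed with the full kernel, for either sign of $\theta$. Let $y^0$ consist of the first two $y$-coordinates of $\hat0$.

(i) Consider the continuous functions $F$ on $[-1,1]^3$ such that

$$F(x_1,x_2,x_3)+G(x_4,\dots,x_n)$$

is increasing for some continuous $G$. They form a convex cone containing the constants. The cone contains $f$, by (Q2) applied to $-\log k(\cdot,\hat0)$. It is invariant under each $T_\theta$, because for a product kernel the operations (3.2) act separately on the two summands. Hence it contains $\mathcal C(\varepsilon,y^0)$.

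Every such $F$ is maximal at the point formed by the first three $x$-coordinates of $\hat1$. By Proposition 3.2, both $\varphi$ and $-\varphi$ are maximal there. This is impossible, since $\varphi$ is not constant.

(ii) Let $\nu$ be the density used at $\hat1$. Now consider the continuous functions $F$ on $[-1,1]^3$ such that $F(x_1,x_2,x_3)$ agrees, except possibly at $\hat1$, with an increasing function. They again form a convex cone containing the constants. It contains $f$, by (Q2) applied to the minimum of $-\log k(\cdot,\hat0)$ and a large constant. It is invariant under each $T_\theta$, because no row of the kernel charges $\{\hat1\}$. Hence it contains $\mathcal C(\varepsilon,y^0)$.

For every such $F$, one application of the kernel together with (Q1) gives $PF(x)\le\nu(F)$ for all $x$. This inequality passes to uniform limits. Applied to $\varphi$ and $-\varphi$, it yields $\lambda\varphi(x)=\nu(\varphi)$ for all $x$, which is again a contradiction. □

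*Remark 3.3.* The block structure in part (i) is not essential: the conclusion holds for all matrices in a neighborhood of $J$. Otherwise there would be quasi-monotone samplers with $J_j\to J$, and by compactness we could assume $\hat0_j\to\hat0$ and $\hat1_j\to\hat1$. A function obtained from $-\log k(\cdot,\hat0)$ and the constants by finitely many nonnegative combinations and operations (3.2) is jointly continuous in $J$, $\hat0$, and its argument. All such functions for the limiting sampler would therefore be maximal at $\hat1$, and this is the only property used in the proof.

## References

[1] Bobkov, S. G. (1997). An isoperimetric inequality on the discrete cube, and an elementary proof of the isoperimetric inequality in Gauss space. *Ann. Probab.* **25** 206–214.

[2] Fill, J. A. (1998). An interruptible algorithm for perfect sampling via Markov chains. *Ann. Appl. Probab.* **8** 131–162.

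[3] Fill, J. A., Machida, M., Murdoch, D. J. and Rosenthal, J. S. (2000). Extension of Fill's perfect rejection sampling algorithm to general chains. *Random Structures and Algorithms* **17** 290–316.

[4] Göbel, A., Liu, J., Manurangsi, P. and Pappik, M. (2024). Perfect sampling from rapidly mixing Markov chains. arXiv:2410.00882.

[5] Häggström, O. and Nelander, K. (1999). On exact simulation of Markov random fields using coupling from the past. *Scandinavian Journal of Statistics* **26** 395–411.

[6] Kamae, T., Krengel, U. and O'Brien, G. L. (1977). Stochastic inequalities on partially ordered spaces. *Ann. Probab.* **5** 899–912.

[7] Kendall, W. S. and Møller, J. (2000). Perfect simulation using dominating processes on ordered spaces, with application to locally stable point processes. *Advances in Applied Probability* **32** 844–865.

[8] Koehler, F., Lee, H. and Risteski, A. (2022). Sampling approximately low-rank Ising models: MCMC meets variational methods. *Proceedings of the 35th Conference on Learning Theory.*

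[9] Kuratowski, K. and Ryll-Nardzewski, C. (1965). A general theorem on selectors. *Bull. Acad. Polon. Sci.* **13** 397–403.

[10] Leskelä, L. (2010). Stochastic relations of random variables and processes. *J. Theoret. Probab.* **23** 523–546.

[11] Machida, M. (2002). Fill's algorithm for absolutely continuous stochastically monotone kernels. *Elect. Comm. in Probab.* **7** 141–155.

[12] Møller, J. and Schladitz, K. (1999). Extensions of Fill's algorithm for perfect simulation. *Journal of the Royal Statistical Society, Series B* **61** 955–969.

[13] Péron, L. and Budzynski, L. (2026). Perfect sampling of Ising spin glasses with bounding chains. arXiv:2610.37300.

[14] Talagrand, M. (1993). Isoperimetry, logarithmic Sobolev inequalities on the discrete cube, and Margulis' graph connectivity theorem. *Geom. Funct. Anal.* **3** 295–314.

[15] Tarazaga, P., Raydan, M. and Hurman, A. (2001). Perron–Frobenius theorem for matrices with some negative entries. *Linear Algebra Appl.* **328** 57–68.

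[16] Thönnes, E. (1999). Perfect simulation of some point processes for the impatient user. *Advances in Applied Probability* **31** 69–87.
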